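\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathsf Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Gaussian Equivalence for First-Kind Fredholm Integral Equations
with Non-Gaussian Data and Its Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the law of the noise affects what can be recovered from $n$ scattered
measurements of a first-kind Fredholm equation. Let the noise density $p$ satisfy
$\sqrt p\in H^2(\R)$. We bound the Le Cam distance between the data and data at
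the same points whose noise is Gaussian with the same Fisher information. The
bound is nonasymptotic, holds for arbitrary kernels and points, and needs neither
a source condition nor any moment of the noise. For quasi-uniform points it gives
an exact threshold: the two models are asymptotically equivalent for all such
noise laws and all kernels with $L^2$-modulus of continuity $\omega$ if and only
if $\omega(t)^2\log(1/t)\to0$. Thus every H\"older continuous kernel is covered,
while continuity alone is not enough. The proof represents each measurement by a
stopped Brownian motion and generates all these motions successively from one
Gaussian vector.
\end{abstract}

\section{Introduction}

The right-hand side of a first-kind Fredholm equation
\begin{equation}\label{eq}
 (Kx)(s)=\int_0^1 k(s,t)\,x(t)\,dt=y(s),\qquad s\in[0,1],
\end{equation}
is usually known only through finitely many measurements
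\begin{equation}\label{data}
 w_j=(Kx)(s_j)+e_j,\qquad j=1,\dots,n,
\end{equation}
with independent and identically distributed errors $e_j$. Regularization of such
data goes back at least to Wahba \cite{Wa}. Ling and Zhang \cite{LZ} recently
analyzed Tikhonov's method for quasi-uniform points and operators with range in
$H^m$, without source conditions. They give one analysis for noise of bounded
variance and another for sub-Gaussian noise, and they test both on Gaussian
simulations. Much of the finer statistical theory, including lower bounds, exact
constants and adaptive parameter choice, is also developed for Gaussian noise
\cite{Ca}. This raises a question about the equation itself: for which kernels
does the noise law matter at all?

Le Cam's comparison of experiments \cite{LY} makes the question precise. For
Gaussian errors, regression has been compared with continuous white noise on
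intervals \cite{BL}, cubes \cite{Re} and spheres \cite{Kr}. For non-Gaussian
errors the closest result is due to Grama and Nussbaum \cite{GN}. They treat
general parametric families, equidistant points on an interval, and H\"older
balls of exponent greater than $1/2$. Related results concern binned medians
\cite{CZ} and density estimation \cite{Nu,RS}. These non-Gaussian results rest on
quantile couplings for groups of neighboring observations. To our knowledge, no
result of this kind is available for a general kernel or a general point set.

We call the density $p$ of $e_j$ \emph{regular} if $\sqrt p\in H^2(\R)$, and write
$\cI=4\int((\sqrt p)')^2$ for its Fisher information. The logistic, Student and
Cauchy densities are regular. So is the convolution of any law with a
nondegenerate Gaussian law. We compare \eqref{data} with
\begin{equation}\label{gdata}
 \widetilde w_j=(Kx)(s_j)+\cI^{-1/2}g_j,\qquad j=1,\dots,n,
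\end{equation}
where the $g_j$ are independent standard Gaussian variables. The only assumption
on the solution is $\|x\|\le\rho$, where $\|\cdot\|$ is the norm of $L^2(0,1)$.

A \emph{randomization} is a Markov kernel that does not depend on $x$. The Le Cam
distance $\Delta_n$ is the infimum of all $\eta$ such that each of \eqref{data}
and \eqref{gdata} can be randomized into the other, with total variation error at
most $\eta$ for every $\|x\|\le\rho$. Consequently, each reconstruction method in
one model has a counterpart in the other whose error distribution is the same up
to $\Delta_n$. This holds in any norm and with any parameter choice rule.

We prove three results.
\begin{itemize}
\item \emph{A dimension-free invariance principle} (Theorem \ref{core}). If
$\eps\ge n^{-1/2}$ and $\rho\,\|k(s_j,\cdot)\|\le\eps$ for all $j$, then
\[
 \Delta_n\le C\eps\sqrt{\log n},
\]
where $C$ depends only on $p$. Nothing else is assumed about the kernel or the
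points.

\item \emph{A bound for every kernel and every point set} (Theorem \ref{main}).
Put $|y|_n^2=n^{-1}\sum_j y(s_j)^2$ and
\begin{equation}\label{N}
 N(\alpha)=\max\Big\{\log n,\ \max_j\sup_{x\ne0}
 \frac{(Kx)(s_j)^2}{|Kx|_n^2+\alpha\|x\|^2}\Big\}.
\end{equation}
Then, for every $\alpha>0$,
\begin{equation}\label{mainbound}
 \Delta_n\le C\sqrt{\log n}\,
 \Big(\rho\sqrt{\alpha N(\alpha)}+\frac{N(\alpha)}{\sqrt n}\Big).
\end{equation}
In the setting of \cite{LZ} this gives
$\Delta_n\le Cn^{-(2m-1)/(4m+2)}\sqrt{\log n}$.

\item \emph{The exact threshold} (Theorem \ref{threshold}). For quasi-uniform
points, $\Delta_n\to0$ for all regular $p$ and all kernels with
$\|k(s,\cdot)-k(s',\cdot)\|\le\omega(|s-s'|)$ if and only if
$\omega(t)^2\log(1/t)\to0$ as $t\to0$.
\end{itemize}

Several ingredients come from earlier work. Coupling likelihoods, and localizing
with two halves of the sample, follow Nussbaum \cite{Nu}. Skorokhod embedding was
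used for asymptotic equivalence by Grama and Neumann \cite{GNe}, and martingale
embeddings for high-dimensional central limit theorems in \cite{EMZ}. Rei{\ss}
\cite{Re} showed the advantage of a triangular factor over a symmetric square
root. The main new step is the construction in Section \ref{sec:coupling}. It
passes the information surplus or deficit of each measurement on to the
measurements that have not yet been generated.

Section 2 represents one measurement by a Brownian path. Section 3 proves a local
equivalence, and Section 4 removes the localization. Section 5 establishes the
threshold.

Throughout, $n\ge8$ and $q=\log n$. In the proofs we multiply the data by
$\sqrt{\cI}$ and so assume $\cI=1$. The letter $g$ denotes a standard Gaussian
vector, $|\cdot|$ and $(\cdot,\cdot)$ are the Euclidean norm and inner product,
and matrices carry the operator norm. Constants $c,C>0$ may change from line to
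line and depend only on $p$ unless stated otherwise.

\section{Brownian characterization of the noisy data}

Let $d_H(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The total variation
distance is at most $d_H$. The square $d_H^2$ is subadditive on products and is
bounded by the relative entropy. Also,
\begin{equation}\label{change}
 \E_\nu f\le2\E_\mu f+2d_H(\mu,\nu)^2\qquad\text{for }0\le f\le1.
\end{equation}

Put $\varphi=\sqrt p\in C^1(\R)$, and let $\psi=-2\varphi'/\varphi$ be the score.
Note that $\varphi'=0$ wherever $\varphi=0$. We have $\E\psi(e)=0$ and
$\E\psi(e)^2=1$. For $\eta>0$, integration by parts gives
\[
 \int\frac{\varphi'^4}{(\varphi+\eta)^2}
 =3\int\frac{\varphi'^2\varphi''}{\varphi+\eta}.
\]
By the Cauchy--Schwarz inequality the left side is at most $9\int\varphi''^2$, an
inequality of Lions and Villani \cite{LV}. Hence $\E\psi(e)^4<\infty$.

By Skorokhod's embedding theorem \cite[Chapter 14]{Ka}, there is a random pair
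$u,v\ge0$ with the following property. If $B$ is an independent Brownian motion
and $\tau$ is its exit time from $(-u,v)$, then $B_\tau$ has the law of $\psi(e)$.
The second and fourth moments of $B_\tau$ give
\begin{equation}\label{uv}
 \E\,uv=1,\qquad
 \E\,uv(u+v)^2\le4\,\E\,uv(u^2-uv+v^2)=4\,\E\psi(e)^4 .
\end{equation}
A \emph{path} means the triple $(u,v,(B_{t\wedge\tau})_{t\ge0})$. Let $\Q_h$ be
its law when $B$ has constant drift $h$, and let $\E_h$ be the corresponding
expectation. By Girsanov's theorem,
\[
 d\Q_h/d\Q_0=\exp(hB_\tau-h^2\tau/2).
\]

\begin{lemma}\label{time}
There is a constant $\gamma\in\R$ such that, for all $h\in\R$,
\[
 \E_h\tau\le4,\qquad \E_h\tau^2\le C,\qquad |\E_h\tau-1-\gamma h|\le Ch^2 .
\]
\end{lemma}

\begin{proof}
Condition on $u,v>0$ and put $l=u+v$. Let $f_0(b)=(b+u)(v-b)$, and let $f_1$
solve $f_1''=-2f_0'$ with $f_1(-u)=f_1(v)=0$. On $[-u,v]$ we have $|f_0'|\le l$
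and $|f_1'|\le2l^2$. It\^o's formula gives
\begin{equation}\label{ito}
 \E_h\tau=uv+h\,\E_h\!\int_0^\tau\! f_0'(B_t)\,dt
 =uv+hf_1(0)+h^2\,\E_h\!\int_0^\tau\! f_1'(B_t)\,dt .
\end{equation}
If $|h|l\le1/2$, the first equality gives $\E_h\tau\le2uv$. If $hl>1/2$, then
\[
 h\,\E_h\tau=\E_hB_\tau\le v\,\frac{1-\exp(-2hu)}{1-\exp(-2hl)}\le4huv .
\]
The case $hl<-1/2$ is symmetric. So $\E_h\tau\le4uv$ in all cases.

The same bound shows that the mean exit time from any starting point is at most
$l^2$. The Markov property then gives $\E_h\tau^2\le8uvl^2$. The last term of
\eqref{ito} is at most $8h^2uvl^2$ in modulus, and $|f_1(0)|\le uvl$. Average over
$(u,v)$ using \eqref{uv}, and put $\gamma=\E f_1(0)$.
\end{proof}

\begin{lemma}\label{embed}
There are randomizations, independent of $h$, from $h+e$ to a path of law $\Q_h$
and back, each with squared Hellinger error at most $Ch^4$.
\end{lemma}

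\begin{proof}
Let $h\neq0$ and $X=\exp(hB_\tau/2-h^2\tau/4)$. Let $\tau'$ be the minimum of
$\tau$, $h^{-2}$ and the first time at which $|hB_t|=1$. By the inequalities of
Markov and Doob,
\[
 \Q_0(\tau'<\tau)\le h^4\,\E_0(\tau^2+B_\tau^4)\le Ch^4 .
\]
The likelihood ratio at time $\tau'$ is at most $\exp(1)$. Hence also
$\E_0[X^2;\tau'<\tau]=\Q_h(\tau'<\tau)\le Ch^4$. On $\{\tau'=\tau\}$, Taylor's
formula gives $|X-1-hB_\tau/2|\le Ch^2(B_\tau^2+\tau)$. Using the Cauchy--Schwarz
inequality for $\E_0[h^2B_\tau^2;\tau'<\tau]$, we obtain
\begin{equation}\label{root}
 \E_0(X-1-hB_\tau/2)^2\le Ch^4 .
\end{equation}

Let $\mathsf M(t,\cdot)$ be the conditional law of the path under $\Q_0$ given
$B_\tau=\psi(t)$, defined arbitrarily where $p(t)=0$. With respect to
$dt\,\mathsf M(t,\cdot)$, consider the two probability densities $p(t-h)$ and
$p(t)X^2$. Both square roots are within $Ch^2$ of $\varphi(t)-h\varphi'(t)$ in
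$L^2$: the first because $\varphi''\in L^2$, and the second by \eqref{root}.

Under the first density, $t$ is distributed as $h+e$, and the law of the path
given $t$ is free of $h$. Under the second, the path has law $\Q_h$, and the law
of $t$ given the path is free of $h$. These two conditional laws are the required
randomizations.
\end{proof}

\section{Local equivalence analysis with regular noise}

In this section $k_1,\dots,k_n\in\R^d$, where $d\le n$, and
\begin{equation}\label{small}
 |k_j|\le\eps,\qquad \eps\ge n^{-1/2},\qquad \kappa:=\eps\sqrt q\le1 .
\end{equation}
For $J\subset\{1,\dots,n\}$, let $A_J$ be the matrix with rows $k_j^*$, $j\in J$,
and put $T_J=A_J^*A_J$.

\subsection{Preliminaries}

We first record three standard results.

\begin{lemma}[{\cite[Theorem 4.1.1]{Tr2}}]\label{series}
For $d\times d$ matrices $M_j$ and independent standard Gaussian or Rademacher
variables $g_j$,
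\[
 \E\Big\|\sum g_jM_j\Big\|\le\sqrt{2\log(2d)}\,
 \max\Big\{\Big\|\sum M_jM_j^*\Big\|,\Big\|\sum M_j^*M_j\Big\|\Big\}^{1/2}.
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 2.2]{Tr1}}]\label{chernoff}
Let $\Gamma$ be an $n'\times d$ matrix with $\|\Gamma\|\le1$ and rows of length at
most $r$. Let $\Gamma_J$ consist of $m$ rows drawn without replacement. Then
$\PP(\|\Gamma_J\|^2\ge t)\le d\exp(-t/r^2)$ for $t\ge8m/n'$. In particular, the
$L^q$ norm of $\|\Gamma_J\|^2$ is at most $C(m/n'+r^2q)$.
\end{lemma}

The next lemma collects Gaussian concentration, symmetrization and the
contraction principle; see \cite[Chapters 1, 3, 4 and 6]{LT}.

\begin{lemma}\label{gauss}
Let $\mathcal S$ be a seminorm on a Euclidean space, with Lipschitz constant
$\ell$. Then $\operatorname{Var}\mathcal S(g)\le C\ell^2$ and
\[
 c\,\ell\sqrt q\le\|\mathcal S(g)\|_{L^q}\le\E\mathcal S(g)+C\ell\sqrt q .
\]
If $\zeta$ is standard Gaussian, or has independent centered coordinates bounded
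by one, then $\|\mathcal S(V\zeta)\|_{L^q}\le C\|V\|\,\|\mathcal S(g)\|_{L^q}$ for
every matrix $V$.
\end{lemma}

We also need a form of the Hellinger process bound \cite[Section V.4]{JS}.
Consider a sequential procedure that terminates almost surely. Let $\mu,\mu'$ be
two laws for it that differ only in the means of its Gaussian inputs, these means
being determined by the past. A Gaussian vector with covariance $F$ and mean
difference $Fz$ has \emph{cost} $(z,Fz)$. A Brownian motion run for time $\tau$
with drift difference $\theta$ has cost $\theta^2\tau$.

\begin{lemma}\label{shift}
If $D$ is the total cost, then $d_H(\mu,\mu')^2\le C\,\E_\mu\min(D,1)$.
\end{lemma}

\begin{proof}
Let $\mu''$ use the means of $\mu'$ until the accumulated cost would exceed one,
and the means of $\mu$ afterwards. The relative entropy of $\mu$ with respect to
$\mu''$ is at most $\frac12\E_\mu\min(D,1)$. The measures $\mu'$ and $\mu''$ agree
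on $\{D\le1\}$. So, by \eqref{change},
\[
 d_H(\mu',\mu'')^2\le2\mu''(D>1)\le4\mu(D>1)+4d_H(\mu,\mu'')^2 .
\]
The triangle inequality finishes the proof.
\end{proof}

\subsection{A triangular factorization}

Fix $J$. Put $\lambda_l=2^l\eps$ for $0\le l\le\bar l:=\lceil\log_2n\rceil$. Let
$P_0$ be the spectral projection of $T_J^{1/2}$ for $[0,\lambda_0]$, and $P_l$ the
one for $(\lambda_{l-1},\lambda_l]$. These projections sum to the identity. For
$j\in J$ put $\eta_j=T_J^{-1/2}k_j$, using the pseudo-inverse. Then
\begin{equation}\label{lev}
 \sum_{j\in J}\eta_j\eta_j^*\preceq I,\qquad
 \Big|\sum_{l'\ge l}P_{l'}\eta_j\Big|\le2^{1-l}.
\end{equation}
With $Q_l=\frac12P_l+\sum_{l'<l}P_{l'}$, define
\[
 E_{J,j}=\sum_lP_l\eta_j\,(Q_lk_j)^*,\qquad E_J(b)=\sum_{j\in J}b_jE_{J,j}.
\]
Since $T_J^{1/2}\eta_j=k_j$, we have
\begin{equation}\label{factor}
 T_J^{1/2}E_{J,j}+E_{J,j}^*T_J^{1/2}=k_jk_j^* .
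\end{equation}

\begin{lemma}\label{tri}
For every $J$ the following hold.
\begin{enumerate}
\item[(i)] $\sum_{j\in J}|E_{J,j}x|^2\le6\eps^2|x|^2$ for all $x$. Hence
$\|E_J(b)\|\le\sqrt6\,\eps|b|$.
\item[(ii)] The $L^q$ norm of $\|E_J(g)\|$ is at most $C\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{lev},
\[
 \sum_j|E_{J,j}x|^2=\sum_l\sum_j|P_l\eta_j|^2(k_j,Q_lx)^2
 \le\sum_l4^{1-l}\sum_{l'\le l}4^{l'}\eps^2|P_{l'}x|^2\le6\eps^2|x|^2 .
\]
This proves (i). By (i) and Lemma \ref{gauss}, for (ii) it suffices to show
$\E\|E_J(g)\|\le C\kappa$.

\textbf{Step 1: one block.} Let $\Lambda,\Lambda'$ be intervals of levels with
gap $w=\min\Lambda-\max\Lambda'\ge0$. Put
\[
 \eta_j'=\sum_{l\in\Lambda}P_l\eta_j,\qquad k_j'=\sum_{l\in\Lambda'}P_lk_j,\qquad
 Z=\sum_jg_j\,\eta_j'k_j'^* .
\]
By \eqref{lev},
$\theta:=\max_j|\eta_j'|\cdot\|\sum_jk_j'k_j'^*\|^{1/2}\le2^{1-w}\eps$, and
$\|\E ZZ^*\|\le\eps^2$.

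Let $Z'$ be an independent copy of $Z$. By rotation invariance, $ZZ^*-Z'Z'^*$ has
the law of $ZZ'^*+Z'Z^*$. Jensen's inequality therefore gives
\[
 \E\|Z\|^2\le\eps^2+2\,\E\|ZZ'^*\| .
\]
Apply Lemma \ref{series} to $ZZ'^*=\sum_jg_j'(Zk_j')\eta_j'^*$, conditionally on
$Z$. This yields
\[
 \E\|ZZ'^*\|\le C\sqrt q\,\big(\theta\,\E\|Z\|+\E\max_j|Zk_j'|\big).
\]
Each $Zk_j'$ is a Gaussian vector with
$\E|Zk_j'|^2=\sum_i|\eta_i'|^2(k_i',k_j')^2\le\theta^2\eps^2$. Hence
$\E\max_j|Zk_j'|\le C\sqrt q\,\theta\eps$. Combining these bounds,
\[
 \E\|Z\|^2\le\eps^2+C2^{-w}\kappa\,\E\|Z\|+C2^{-w}\kappa^2,
\]
and so
\begin{equation}\label{block}
 \E\|Z\|\le C(\eps+2^{-w/2}\kappa).
\end{equation}
The norm $\|Z\|$ is $\theta$-Lipschitz in $g$, so its variance is at most
$C\theta^2$. Since $\theta\sqrt{\bar l+1}\le C2^{-w}\kappa$, the bound
\eqref{block} also holds for the maximum of the norms of at most $\bar l+1$ blocks
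whose gaps are at least $w$.

\textbf{Step 2: summation.} If blocks share no row levels and no column levels,
the norm of their sum is the maximum of their norms. Thus the pairs of levels
$(l,l')$ with $l-l'\in\{0,1\}$ contribute at most $C\kappa$.

For $l-l'\ge2$, let $r$ be the largest integer with
$\lfloor l/2^r\rfloor-\lfloor l'/2^r\rfloor\ge2$. Then $2^r\le\bar l$, and this
difference equals $2$ or $3$. For fixed $r$ and fixed difference, the pairs form
dyadic blocks that share no rows or columns and have gaps at least $2^r$.
Therefore
\[
 \E\|E_J(g)\|\le C\kappa+C\sum_{0\le r\le\log_2\bar l}
 \big(\eps+2^{-2^{r-1}}\kappa\big)\le C\kappa . \qedhere
\]
\end{proof}

We now define the seminorm in which the solution will be localized. Fix
$S\subset\{1,\dots,n\}$ with $n'$ elements. For an ordering $\pi$ of $S$, let
$J_m$ be the set of its last $m$ elements, and put
\[
 \cN_\pi(b)^2=\sum_{m=1}^{n'}\frac1m\|E_{J_m}(b)\|^2,\qquad b\in\R^S .
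\]
Let $\Pi_l$ be the orthogonal projection of $\R^S$ onto the range of $A_SP_l$,
where the $P_l$ now belong to $T_S$. With $\pi$ uniformly distributed, define
\[
 \cN_S(b)=\max_l\lambda_l\|\Pi_lb\|_{\ell^\infty}
 +\big(\E_\pi\,\cN_\pi(b)^q\big)^{1/q}.
\]

\begin{lemma}\label{norm}
Let $\Gamma=A_S(T_S+qI)^{-1/2}$. Then $\|\cN_S(\Gamma g)\|_{L^q}\le C\kappa$.
Moreover, for all $z\in\R^d$,
\begin{equation}\label{four}
 \|A_Sz\|_{\ell^4}^4\le128\,|z|^2\,\cN_S(A_Sz)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\|\Gamma\|\le1$, and the rows of $\Gamma$ have length at most
$\eps/\sqrt q\le1/q$. The $j$th row of $\Pi_l$ has length
$|P_l\eta_j|\le2^{1-l}$. So every coordinate of $\lambda_l\Pi_l\Gamma g$ has
standard deviation at most $2\eps$. Hence the first term of $\cN_S(\Gamma g)$ has
$L^q$ norm at most $C\kappa$.

For fixed $J$, Lemmas \ref{gauss} and \ref{tri} bound the $L^q$ norm of
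$\|E_J(\Gamma g)\|$ by $C\kappa\|\Gamma_J\|$. By Minkowski's inequality and Lemma
\ref{chernoff}, the squared $L^q$ norm of the second term is at most
\[
 C\kappa^2\sum_{m=1}^{n'}\frac1m\Big(\frac m{n'}+\frac1q\Big)\le C\kappa^2 .
\]

For \eqref{four}, put $h=A_Sz$ and $a=\cN_S(h)$. Note that $\Pi_lh=A_SP_lz$. Given
$t>0$, the levels with $\lambda_l\ge4a/t$ contribute at most $t/2$ to each
coordinate of $h$. Thus
\[
 \#\{j:|h_j|>t\}\le4t^{-2}\sum_{l:\ \lambda_l<4a/t}\lambda_l^2|P_lz|^2 .
\]
Multiply by $4t^3$ and integrate over $t>0$.
\end{proof}

\subsection{Coupling with Gaussian data}\label{sec:coupling}

The $j$th Gaussian measurement carries the information matrix $k_jk_j^*$. The
$j$th path carries $\tau k_jk_j^*$, where $\tau$ depends on the noise itself.
After each path we correct this discrepancy by slightly deforming all later
measurement functionals.

\begin{theorem}\label{local}
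For each $C_0\ge2$ there are randomizations in both directions between
$(h_j+e_j)_{j\in S}$ and $(h_j+g_j)_{j\in S}$, independent of $h$, whose total
variation error is at most $C(p,C_0)\kappa$ whenever
\[
 h=A_Sz,\qquad |z|\le C_0,\qquad \cN_S(h)\le C_0\kappa .
\]
\end{theorem}

\begin{proof}
Here constants may depend on $C_0$. By \eqref{four},
$\|h\|_{\ell^4}^4\le C\kappa^2$. By Lemma \ref{embed}, it therefore suffices to
compare $G\sim N(h,I)$ with independent paths of laws $\Q_{h_j}$, $j\in S$.

\textbf{Step 1: two operations.} We maintain a \emph{record} of revealed
variables and a hidden vector $Z\in\R^d$. We say that $Z$ has \emph{content} $M$
if $M$ is a function of the record and $Z\sim N(Mz,M)$ given the record.

To \emph{add} a matrix $F\succeq0$ determined by the record, we add to $Z$ a fresh
auxiliary vector of law $N(Fz,F)$, which stays hidden. The content becomes $M+F$.

We can \emph{draw} along a vector $k$ whenever $M\succeq kk^*$. In that case $Z$
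has the law of $Z'+kB_1$, where $Z'$ has content $M-kk^*$ and $B$ is an
independent Brownian motion on $[0,1]$ with drift $(k,z)$. This sum is sufficient
for $z$ in the pair $(Z',B)$. So $B$ can be generated from $Z$ without knowing
$z$. We reveal $B$ up to a stopping time $t\le1$ and replace $Z$ by $Z-kB_t$. By
the strong Markov property the content becomes $M-tkk^*$.

\textbf{Step 2: the construction.} Let $\delta=C_1\kappa^2$, where $C_1\ge1$ is
fixed in Step 4. Start from $Z=A_S^*G$ and add $\delta I$. The content is
$M_0=R_0:=T_S+\delta I$. Put $L_0=I$.

At stage $i=1,\dots,n'$, let $J$ be the set of unused indices. Reveal a uniformly
chosen $j\in J$ and a fresh pair $(u,v)$. Define
\begin{gather*}
 R_i=R_{i-1}-k_jk_j^*,\qquad Y_i=T_J^{1/2}E_{J,j},\\
 \tilde k_i=L_{i-1}^*k_j,\qquad F_i=L_{i-1}^*Y_i^*R_i^{-1}Y_iL_{i-1}.
\end{gather*}
Here $R_i=\delta I+T_{J\setminus\{j\}}$. So $R_i\succeq\delta I$, and
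$R_i\succeq T_J$ because $\delta\ge\eps^2$. For real $t$ put
$L_i(t)=\big(I+(1-t)R_i^{-1}Y_i\big)L_{i-1}$. By \eqref{factor},
\begin{equation}\label{identity}
 L_i(t)^*R_iL_i(t)
 =L_{i-1}^*R_{i-1}L_{i-1}-t\,\tilde k_i\tilde k_i^*+(1-t)^2F_i .
\end{equation}

We generate the path with index $j$ in rounds $r=1,2,\dots$. In round $r$, add
$(2r-1)F_i$, and then draw along $\tilde k_i$ to continue the path over the time
interval $[r-1,r]$. Stop when the path leaves $(-u,v)$. Let $\tau_i$ be the exit
time and $r_i\ge1$ the number of rounds, so that $|1-\tau_i|\le r_i\le1+\tau_i$.
Put $L_i=L_i(\tau_i)$. The content after stage $i$ is
$M_i=M_{i-1}+r_i^2F_i-\tau_i\tilde k_i\tilde k_i^*$.

We claim that every draw is permitted and that
\begin{equation}\label{content}
 0\preceq M_i-L_i^*R_iL_i\preceq\sum_{i'\le i}r_{i'}^2F_{i'} .
\end{equation}
Suppose this holds for $i-1$. Then \eqref{identity} with $t=r$ gives
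$M_{i-1}+r^2F_i-r\tilde k_i\tilde k_i^*\succeq0$, which is the condition for the
draw in round $r$. Taking $t=\tau_i$ in \eqref{identity} gives \eqref{content} for
$i$.

\textbf{Step 3: comparison of laws.} Let $\mu_2$ be the law of the whole
construction, and $\mu_0$ its law when $z=0$. Define
\[
 \frac{d\mu_1}{d\mu_0}=\exp\big((G,h)-|h|^2/2\big),\qquad
 \frac{d\mu_3}{d\mu_0}=\prod_{j\in S}\frac{d\Q_{h_j}}{d\Q_0}(\text{path }j).
\]
Under $\mu_1$ we have $G\sim N(h,I)$, and the law of the paths given $G$ is free
of $z$. Under $\mu_3$ the paths are independent with laws $\Q_{h_j}$, their order
$\pi$ is uniform and independent of them, and the law of $G$ given the paths is
free of $z$. These two conditional laws are our randomizations. It remains to
prove $d_H(\mu_1,\mu_3)\le C\kappa$.

Put $x_i=L_iz$ and $y_i=x_i-z$. In sums over $i$, the symbols $j$ and $J$ refer to
stage $i$. The laws $\mu_1$ and $\mu_2$ differ only in the means of the auxiliary
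vectors. The total cost is
\[
 D_1=\delta|z|^2+\sum_ir_i^2(z,F_iz).
\]

To compare $\mu_2$ with $\mu_3$, note that an input $X$ of covariance $F$
contributes the factor $\exp((X,z)-(z,Fz)/2)$ to $d\mu_2/d\mu_0$. This includes
$X=A_S^*G$. The draws contribute no factor. The sum of all inputs is the final
hidden vector plus $\sum_i\tilde k_iB_{\tau_i}$, where $B_{\tau_i}$ is the endpoint
of the path of stage $i$. Hence $d\mu_2/d\mu_0$, like $d\mu_3/d\mu_0$, depends only
on the record and the final hidden vector. So $d_H(\mu_2,\mu_3)$ can be computed
from the law of this pair.

Under $\mu_2$, the path of stage $i$ has drift $(k_j,x_{i-1})$ and the final vector
has conditional law $N(M_{n'}z,M_{n'})$. Under $\mu_3$, the drift is $(k_j,z)$ and
the conditional law is $N(0,M_{n'})$. The total cost is
\[
 D_2=\sum_i\tau_i(k_j,y_{i-1})^2+(z,M_{n'}z).
\]

Define
\[
 W_i=\delta|z|^2+(y_i,R_iy_i)+\sum_{i'\le i}
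 \Big(\tfrac18\tau_{i'}(k_j,y_{i'-1})^2+(1+\tau_{i'})^2|E_{J,j}x_{i'-1}|^2\Big).
\]
This is a function of the record. Since $R_i\succeq\delta I$ and $R_i\succeq T_J$,
\begin{equation}\label{two}
 \delta|x_i|^2\le2W_i,\qquad (z,F_iz)\le|E_{J,j}x_{i-1}|^2 .
\end{equation}
With \eqref{content} this gives $D_1+D_2\le CW_{n'}$. Apply Lemma \ref{shift} to
$(\mu_3,\mu_2)$ and to $(\mu_2,\mu_1)$, and use \eqref{change} to pass from
$\E_{\mu_2}$ to $\E_{\mu_3}$. We obtain
\begin{equation}\label{reduce}
 d_H(\mu_1,\mu_3)^2\le C\,\E_{\mu_3}\min(W_{n'},1).
\end{equation}

\textbf{Step 4: the cost.} We work under $\mu_3$. Write $x=x_{i-1}$ and
$y=y_{i-1}$. Since $y_i=y+(1-\tau_i)R_i^{-1}Y_ix$,
\[
 (y_i,R_iy_i)-(y,R_{i-1}y)
 =-(k_j,y)^2+2(1-\tau_i)(y,Y_ix)+(1-\tau_i)^2(z,F_iz).
\]
Given the first $i-1$ stages, $j$ is uniform on $J$ and its path has law
$\Q_{h_j}$. Put $m=\#J$ and $b_j=1-\E_{h_j}\tau$. By Lemma \ref{time}, Lemma
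\ref{tri}(i) and \eqref{two}, the conditional mean of $W_i-W_{i-1}$ is at most
\[
 \frac1m\Big(-\frac12|T_J^{1/2}y|^2+2\big(T_J^{1/2}y,E_J(b)x\big)
 +C\eps^2|x|^2\Big)\le a_i|x|^2\le\frac{2a_i}{\delta}W_{i-1},
\]
where $a_i=(2\|E_J(b)\|^2+C\eps^2)/m$ is determined by the first $i-1$ stages.
Hence $W_i\exp(-2\sum_{i'\le i}a_{i'}/\delta)$ is a nonnegative supermartingale
that starts at $\delta|z|^2$.

We have $\sum_ia_i\le2\cN_\pi(b)^2+C\kappa^2$. By Lemma \ref{time},
$|b+\gamma h|\le C\|h\|_{\ell^4}^2\le C$. Lemma \ref{tri}(i) then gives
\[
 \cN_\pi(b)\le|\gamma|\,\cN_\pi(h)+C\kappa .
\]
By Markov's inequality, $\cN_\pi(h)\le3\cN_S(h)\le3C_0\kappa$ with probability at
least $1-1/n$. Thus, for $C_1=C_1(p,C_0)$ large enough, $\sum_ia_i\le\delta$ with
probability at least $1-1/n$. It follows that
\[
 \E_{\mu_3}\min(W_{n'},1)\le\exp(2)\,\delta|z|^2+1/n\le C\kappa^2 .
\]
Together with \eqref{reduce}, this proves the theorem.
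\end{proof}

\section{Global equivalence for data without moment conditions}

\subsection{Preliminaries}

To apply Theorem \ref{local} to one part of the data, we need a preliminary
reconstruction from the other part.

\begin{lemma}\label{split}
There is an absolute constant $c>0$ with the following property. Let
$k_j\in\R^d$, $d\le n$, and $\lambda>0$. If
$(k_j,(T_S+\lambda I)^{-1}k_j)\le c/q$ for all $j\in S$, then $S$ splits into two
possibly empty parts $S'$, each satisfying
$T_S+\lambda I\preceq4(T_{S'}+\lambda I)$.
\end{lemma}

\begin{proof}
Put $v_j=(T_S+\lambda I)^{-1/2}k_j$. By Lemma \ref{series} there are signs with
$\|\sum_j\pm v_jv_j^*\|\le1/2$. Each sign class satisfies
$T_{S'}\succeq\frac12T_S-\frac14(T_S+\lambda I)$.
\end{proof}

\begin{lemma}\label{pilot}
There are $c,C_0>0$, depending only on $p$, with the following property. Assume
\eqref{small} with $\kappa\le c$. Let $S,S'$ be the parts of $\{1,\dots,n\}$ given
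by Lemma \ref{split} with $\lambda=q$. From $w_j=(k_j,x)+e_j$, $j\in S'$, one can
compute $\hat x$ with $|\hat x|\le1$ such that, for every $|x|\le1$,
\[
 \PP\big(\cN_S(A_S(x-\hat x))>C_0\kappa\big)\le1/n .
\]
\end{lemma}

\begin{proof}
Put $S_0=S$. Split $S'$ by Lemma \ref{split}, call the larger part $S_1$, and
continue with the smaller part. This gives disjoint sets $S_1,\dots,S_R\subset S'$
with $S_R=\emptyset$, $R\le\log_2n+2$, and
\begin{equation}\label{chain}
 T_{S_{r-1}}+qI\preceq16(T_{S_r}+qI),\qquad1\le r\le R .
\end{equation}
Abbreviate $A_r=A_{S_r}$ and $T_r=T_{S_r}$. Let $\phi$ be the affine function of
$\tanh$ with $\E\phi(e)=0$ and $\E\phi'(e)=1$. It is bounded, and
$|\E\phi(t+e)-t|\le Ct^2$.

Start with $\hat x_R=0$. For $r=R,\dots,1$, put
\[
 \tilde x_r=\hat x_r+(T_r+qI)^{-1}\sum_{j\in S_r}\phi\big(w_j-(k_j,\hat x_r)\big)k_j ,
\]
and let $\hat x_{r-1}$ be a measurable minimizer of
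$x'\mapsto\cN_{S_{r-1}}(A_{r-1}(x'-\tilde x_r))$ over $|x'|\le1$. Note that
$\hat x_r$ is independent of the data on $S_r$.

Condition on $\hat x_r$ and suppose that
\begin{equation}\label{hyp}
 \|A_r(x-\hat x_r)\|_{\ell^4}^4\le q .
\end{equation}
This is trivially true for $r=R$. The vector of the values
$\phi(w_j-(k_j,\hat x_r))$ equals $A_r(x-\hat x_r)+\beta+\zeta$. Here $\beta$ is
nonrandom with $|\beta|\le C\sqrt q$, and $\zeta$ has independent, centered and
bounded coordinates. Therefore
\[
 \tilde x_r-x=(T_r+qI)^{-1}\big(A_r^*(\beta+\zeta)-q(x-\hat x_r)\big).
\]
By \eqref{chain}, $(T_{r-1}+qI)^{1/2}(\tilde x_r-x)=V\zeta+v_0$, where $\|V\|\le4$
and $v_0$ is nonrandom with $|v_0|\le C\sqrt q$. Lemmas \ref{gauss} and \ref{norm}
show that $\cN_{S_{r-1}}(A_{r-1}(\tilde x_r-x))$ has $L^q$ norm at most $C\kappa$.
By Markov's inequality and the choice of $\hat x_{r-1}$,
\[
 \cN_{S_{r-1}}(A_{r-1}(x-\hat x_{r-1}))\le C_0\kappa
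\]
with conditional probability at least $1-n^{-2}$, where $C_0\ge2$ does not depend
on $r$. For small $c$, this and \eqref{four} give \eqref{hyp} for $r-1$. Take
$\hat x=\hat x_0$.
\end{proof}

\subsection{Main results with regular noise}

Write $(Kx)(s_j)=(k_j,x)$ with $k_j=k(s_j,\cdot)$. Both models depend on $x$ only
through its projection onto the span of the $k_j$. So we may work in $\R^d$ with
$d\le n$. For the same reason, the next two theorems hold for any $n$ bounded
linear functionals on any Hilbert space.

\begin{theorem}\label{core}
Let $p$ be regular. If $\eps\ge n^{-1/2}$ and $\rho\|k_j\|\le\eps$ for all $j$,
then
\[
 \Delta_n\le C\eps\sqrt{\log n},
\]
where $C$ depends only on $p$.
\end{theorem}

\begin{proof}
We may assume that $\rho=1$ and that $\kappa$ is small. Let $S,S'$ be as in Lemma
\ref{pilot}. Compute $\hat x$ from the data on $S'$. Subtract $A_S\hat x$ from the
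data on $S$, apply the randomization of Theorem \ref{local}, and add $A_S\hat x$
back. Conditionally on the data on $S'$, that theorem applies to $z=x-\hat x$,
except on an event of probability at most $1/n$. So the noise on $S$ becomes
Gaussian, with total variation error at most $C\kappa+1/n\le C\kappa$ for the joint
law of all the data.

Now exchange $S$ and $S'$, and use Lemma \ref{pilot} for the Gaussian density.
This makes the noise on $S'$ Gaussian as well. The opposite direction uses the same
two steps with the reverse randomizations.
\end{proof}

\begin{theorem}\label{main}
Let $p$ be regular and $\rho\max_j\|k_j\|\le\Theta$. Then \eqref{mainbound} holds
for every $\alpha>0$, with $C$ depending only on $p$ and $\Theta$.
\end{theorem}

\begin{proof}
Replacing $k_j$ by $\rho k_j$ and $\alpha$ by $\rho^2\alpha$, we may assume
$\rho=1$. Put $N=N(\alpha)$, $\lambda=\max(n\alpha,N)$ and $T=\sum_jk_jk_j^*$. By
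\eqref{N},
\begin{equation}\label{levN}
 (k_j,(T+\lambda I)^{-1}k_j)\le N/n .
\end{equation}
We may assume $N\le c\sqrt n$, since otherwise the claim is trivial. Lemma
\ref{split} then splits the indices into $S$ and $S'$.

Let $\Psi$ be a primitive of $t\mapsto\E\tanh(t+e)$. On $[-\Theta,\Theta]$ we have
$\Psi''\ge c$. Let $\hat x$ minimize
\[
 \sum_{j\in S'}\big[\Psi((k_j,x'))-(k_j,x')\tanh w_j\big]
 \qquad\text{over }|x'|\le1 .
\]
Put $z=x-\hat x$ and $\zeta_j=\tanh w_j-\Psi'((k_j,x))$. The $\zeta_j$ are
independent, centered and bounded. The first-order condition gives an energy
estimate of the type used in \cite{LZ}:
\[
 c|A_{S'}z|^2\le|(\zeta,A_{S'}z)|
 \le\big|(T_{S'}+\lambda I)^{-1/2}A_{S'}^*\zeta\big|\,
 \big(|A_{S'}z|+2\sqrt\lambda\big).
\]
The matrix $(T_{S'}+\lambda I)^{-1/2}A_{S'}^*$ has norm at most one. By
\eqref{levN}, its squared Hilbert--Schmidt norm is at most $4N$. By Lemma
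\ref{gauss}, the first factor on the right is at most
$C(\sqrt N+\sqrt q)\le C\sqrt\lambda$ with probability at least $1-1/n$. On this
event $|A_{S'}z|\le C\sqrt\lambda$, and so
$|(T+\lambda I)^{1/2}z|\le C_2\sqrt\lambda$ for some $C_2\ge1$.

For $j\in S$ we then have $w_j-(k_j,\hat x)=(\bar k_j,\bar z)+e_j$, where
\[
 \bar z=\frac{(T+\lambda I)^{1/2}z}{C_2\sqrt\lambda},\qquad
 \bar k_j=C_2\sqrt\lambda\,(T+\lambda I)^{-1/2}k_j .
\]
Here $|\bar z|\le1$ and $|\bar k_j|\le\eps:=C_2\sqrt{\lambda N/n}$, with
$\eps\ge n^{-1/2}$. Theorem \ref{core} exchanges the noise on $S$ with error at
most $C\eps\sqrt q$. As in its proof, we repeat with $S$ and $S'$ interchanged, and
argue in the same way in the opposite direction. Finally,
$\sqrt{\lambda N/n}\le\sqrt{\alpha N}+N/\sqrt n$.
\end{proof}

As in \cite{LZ}, point sets in $[0,1]$ are \emph{quasi-uniform} if the ratio of
the fill distance $h_{\max}$ to the minimal spacing stays bounded. In that case
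$h_{\max}\le C/n$.

\begin{cor}\label{sobolev}
Let $p$ be regular, let the range of $K$ lie in $H^m(0,1)$ for an integer $m\ge1$,
and let the points be quasi-uniform. Then
\[
 \Delta_n\le Cn^{-\frac{2m-1}{4m+2}}\sqrt{\log n},
\]
where $C$ is independent of $n$.
\end{cor}

\begin{proof}
By the closed graph theorem, $y=Kx$ satisfies $\|y\|_{H^m}\le C\|x\|$. For large
$n$ we have $\|y\|^2\le C(|y|_n^2+h_{\max}^{2m}\|y\|_{H^m}^2)$ by \cite{Ut}.
Combine this with the Gagliardo--Nirenberg inequality
$\|y\|_\infty^2\le C\|y\|^{2-1/m}\|y\|_{H^m}^{1/m}$. For $\alpha=n^{-2m/(2m+1)}$
we get $N(\alpha)\le C\alpha^{-1/(2m)}$. Now apply Theorem \ref{main}.
\end{proof}

\begin{rem}
This value of $\alpha$ has the order of the a priori parameter in \cite{LZ}. The
corollary shows that, among regular noise laws, the distinction between bounded
variance and sub-Gaussian tails has no asymptotic effect on the attainable error
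distributions. Even Cauchy data can be randomized into nearly Gaussian data before
regularizing. Conversely, lower bounds for bounded losses under Gaussian noise
apply to \eqref{data}. The effective noise variance is $1/\cI$, which is smaller
than $\operatorname{Var}e$ unless $e$ is Gaussian.
\end{rem}

\section{The sharp threshold and discussions}

Let $\omega:[0,1]\to[0,\infty)$ be continuous, nondecreasing and concave, with
$\omega(0)=0$. Let $\mathcal K_\omega$ be the class of kernels with
$k(s,\cdot)\in L^2(0,1)$ and
\[
 \|k(s,\cdot)-k(s',\cdot)\|\le\omega(|s-s'|),\qquad s,s'\in[0,1].
\]
Call a regular density \emph{skewed} if $p=\exp(-V)$, where $V\in C^4$ has bounded
derivatives of orders two to four and $\E V'''(e)\ne0$. An example is
$V(t)=t^2/2+\eta\sin t+\text{const}$ with small $\eta\ne0$.

\begin{theorem}\label{threshold}
\begin{enumerate}
\item[(i)] If $\omega(t)^2\log(1/t)\to0$ as $t\to0$, then $\Delta_n\to0$ for every
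$k\in\mathcal K_\omega$, every regular $p$, every $\rho$ and all quasi-uniform
points.
\item[(ii)] Otherwise there is $k\in\mathcal K_\omega$ such that
$\limsup_n\Delta_n>0$ for the points $s_j=j/n$, every skewed $p$ and every
$\rho>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $t=n^{-1/4}$. For large $n$, at least $cnt$ points lie within distance $t$
of each $s_j$. Averaging over them gives
\[
 |(Kx)(s_j)|\le\omega(t)\|x\|+(ct)^{-1/2}|Kx|_n .
\]
For $\alpha=n^{-1/2}$ it follows that
\[
 \alpha N(\alpha)=N(\alpha)/\sqrt n\le\omega(n^{-1/4})^2+Cn^{-1/4}=o(1/\log n).
\]
Theorem \ref{main} gives the claim.

(ii) \textbf{Step 1: the kernel.} Choose $c_0>0$ and $t_r\to0$ with
$\omega(t_r)^2\log(1/t_r)\ge c_0^2$ and $\sum_r\sqrt{t_r}\le1$. Put
\[
 M_r=\lfloor t_r^{-1/2}\rfloor,\qquad
 \eps_r=\frac{c_0}{4\sqrt{\log(1/t_r)}}\le\frac{\omega(t_r)}4 .
\]
For each $r$ take $M_r$ open intervals of length $t_r$ in $[0,1]$, all mutually
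disjoint. Let $f_{r,i}$ be the tent function of height $\eps_r$ on the $i$th of
them. By concavity,
\[
 |f_{r,i}(s)-f_{r,i}(s')|\le2\eps_r\min(1,|s-s'|/t_r)\le\tfrac12\omega(|s-s'|).
\]
Let $(\phi_{r,i})$ be orthonormal in $L^2(0,1)$, and put
\[
 k(s,t)=\sum_{r,i}f_{r,i}(s)\,\phi_{r,i}(t).
\]
At most two terms contribute to $k(s,\cdot)-k(s',\cdot)$. So
$k\in\mathcal K_\omega$.

\textbf{Step 2: a location problem.} Fix $r$ and drop it from the notation. Let
$x=\rho\phi_i$, with $i$ uniform on $\{1,\dots,M\}$, and consider the problem of
finding $i$. Let $\PP_i$ be the law of the data, $\PP_0$ the law for $x=0$, and
$\ell_i=\log(d\PP_i/d\PP_0)$. For every $a>0$, the best probability of success
$\mathsf s$ satisfies
\begin{equation}\label{decode}
 \min_i\PP_i(\ell_i>\log M+a)-\exp(-a)\le\mathsf s
 \le\max_i\PP_i(\ell_i>\log M-a)+\exp(-a).
\end{equation}
These are the usual threshold bounds of coding theory \cite{VH}. For the upper
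bound, a decision region $D_i$ satisfies
$\PP_i(D_i)\le\PP_i(\ell_i>\log M-a)+M\exp(-a)\PP_0(D_i)$, and we average over $i$.
For the lower bound, choose the index with the largest $\ell_i$. The tents are
disjoint, so for $i'\ne i$ the variable $\ell_{i'}$ has the same law under $\PP_i$
as under $\PP_0$. By Markov's inequality it exceeds $\log M+a$ with probability at
most $\exp(-a)/M$.

\textbf{Step 3: asymptotics.} Take $n=\lceil6\log M/(\rho^2\eps^2t)\rceil$ and put
$h_j=\rho f_i(j/n)$. As $r\to\infty$, Riemann sums give, uniformly in $i$,
\[
 \sum_jh_j^2=2\log M+O(1),\quad
 \sum_jh_j^3=\tfrac32\rho\eps\log M+O(1),\quad \sum_jh_j^4=O(1).
\]
Under $\PP_i$ we have $\ell_i=\sum_j(V(e_j+h_j)-V(e_j))$. Since $\E V'(e)=0$ and
$\E V''(e)=\E V'(e)^2=1$, Taylor's formula gives
\[
 \E\ell_i=\log M+\tfrac14\rho\eps\,\E V'''(e)\log M+O(1).
\]
Moreover, $\ell_i-\E\ell_i$ differs from $\sum_jh_jV'(e_j)$ by a centered variable
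of variance $O(\sum_jh_j^4)=O(1)$. Note that $\eps\sqrt{\log M}\to c_0/(4\sqrt2)$.
By Lindeberg's theorem, uniformly in $i$,
\[
 \frac{\ell_i-\log M}{\sqrt{2\log M}}\ \Longrightarrow\ N(\vartheta,1),\qquad
 \vartheta=\frac{\rho c_0}{32}\,\E V'''(e).
\]
With $a=(\log M)^{1/4}$, \eqref{decode} gives $\mathsf s\to\Phi(\vartheta)$, where
$\Phi$ is the standard normal distribution function. For Gaussian noise $V'''=0$,
and the limit is $1/2$. The best success probabilities in the two models differ by
at most $\Delta_n$. Hence $\limsup_n\Delta_n\ge|\Phi(\vartheta)-1/2|>0$.
\end{proof}

\begin{rem}
Keep only the tents of stage $r$ in this example. Then $\rho\|k_j\|\le\rho\eps_r$,
and $\rho\eps_r\sqrt{\log n}\to\rho c_0/4$. The lower bound has order $\rho c_0$
when this number is small. So neither the factor $\sqrt{\log n}$ nor the linear
dependence on $\eps\sqrt{\log n}$ in Theorem \ref{core} can be improved in general.
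\end{rem}

\begin{rem}
The proof of (i) also works for points in $[0,1]^D$ with fill distance
$O(n^{-1/D})$, on taking $t=n^{-1/(4D)}$. By Sobolev embedding it covers every
bounded operator into $H^m([0,1]^D)$ with $m>D/2$. For equidistant grids,
\cite[Theorem 3.2]{Re} then shows that \eqref{data} is also asymptotically
equivalent to observing $Kx$ in white noise of level $(n\cI)^{-1/2}$.
\end{rem}

\begin{rem}
The randomizations use knowledge of $p$. Some smoothness of $p$ is necessary,
because densities with jumps lead to Poisson limits \cite{MR}. We do not claim that
$\sqrt p\in H^2$ is the weakest possible condition. Theorem \ref{threshold} gives
the exact threshold for the class of all regular laws, and for each skewed law
separately. For an individual symmetric law a weaker condition on $\omega$ may
suffice, and we leave this open.
\end{rem}

\end{document}
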